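# How Many Pseudocodewords Can Facet Guessing Overcome?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimakis and Wainwright proposed to repair failures of linear programming (LP) decoding by guessing a facet of the relaxed polytope. On expander codes, this finds the maximum-likelihood (ML) codeword even if a certain constant number of pseudocodewords are more likely. We ask how large this number can be, in the worst case over real cost vectors.

We first show that it is exactly two for every sufficiently long regular code with bit degree $d_v\ge2$, expansion above $1/2$ and design rate above $1-2^{-d_v}$. We also give, for each $k$, regular expanders on which $2^{O(k)}$ pseudocodewords defeat $k$ simultaneous guesses. This matches the known guarantee up to the constant in the exponent.

Our main result is that other expander codes do far better. For every $\varepsilon>0$ we construct bounded-degree expander codes of length $n$ on which one guess always overcomes $n^{1-\varepsilon}$ pseudocodewords, and $k\le cn$ guesses overcome $(n/k)^{(1-\varepsilon)k}$. On these codes, constantly many LP solves handle any fixed polynomial number of pseudocodewords with probability $0.99$. The codes have small positive rate, redundant checks and unequal check degrees. They can be made regular at the price of three more guesses.

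## I. Introduction

The LP decoder of Feldman, Wainwright and Karger [1] minimizes a linear cost over a polytope whose vertices are the codewords together with many fractional pseudocodewords. It fails to single out the ML codeword exactly when some fractional vertex is at least as likely. Following [4], we call such vertices *confounding*. Facet guessing [2] tries to remove all of them at once, by turning a defining inequality into an equality and solving the LP again.

Let $\mu_k$ be the least number of confounding vertices with which a cost vector can defeat every choice of $k$ simultaneous guesses. Any guarantee of the form "$k$ guesses succeed whenever at most $M$ vertices are confounding" says precisely that $M<\mu_k$. This paper studies how small and how large $\mu_k$ can be on expander codes.

**Previous work:** Dimakis and Wainwright [2] proved that on expanders, fractional vertices have smaller active sets than codewords, and deduced a constant lower bound on $\mu_1$. A codeword has $(d_v+1)n$ active inequalities and every vertex has at least $n$. Comparing these sizes can therefore never give more than $\mu_1\ge d_v+1$.

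Dimakis, Gohari and Wainwright [3] guessed several random bits. Their argument gives $\mu_k\ge(1-\alpha)^{-k}$ on $(\alpha,\delta)$-expanders with $\delta>1/2$, so polynomially many LP solves handle polynomially many confounding vertices. Lindgren, Dimakis and Klivans [4] showed that branch and bound handles $M$ confounding vertices with $O(M)$ solves in any 0-1 program. Limits on other strengthenings of LP decoding, stated in terms of the noise level, appear in [5], [6].

**Our contributions:** We first show that expansion cannot give more than [2] and [3] obtained, apart from constants. Every long regular expander with $\delta>1/2$, $d_v\ge2$ and design rate above $1-2^{-d_v}$ has $\mu_1=3$ (Corollary 1). For each $k$, some regular expanders with $\delta$ close to one have $\mu_k=2^{\Theta(k)}$ (Corollary 2).

We then construct expander codes, again with $\delta$ close to one, for which $\mu_k>(n/k)^{(1-\varepsilon)k}$ for all $k\le cn$ (Corollary 3). On these codes the constant of [2] becomes $n^{1-\varepsilon}$. Polynomially many confounding vertices now need only constantly many solves, and polynomially many solves handle $n^{\Omega(\log n)}$ of them. The construction has more checks than bits, so it lies outside the class of positive design rate treated in [2], although its true rate is bounded away from zero.

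## II. Background

A Tanner graph $G$ has $n$ bits, each of degree $d_v$, and $m$ checks. We write $\mathcal N(\cdot)$ for neighborhoods. The graph is $(d_v,d_c)$-*regular* if all checks have degree $d_c$. Its *design rate* is $1-m/n$.

**Relaxed polytope:** The polytope $\mathcal P=\mathcal P(G)$ consists of the $x\in[0,1]^n$ with
$$\sum_{i\in S}x_i-\sum_{i\in\mathcal N(c)\setminus S}x_i\le|S|-1$$
for every check $c$ and every odd subset $S\subseteq\mathcal N(c)$. Its integral points are the codewords. The set $\mathbb A(0)$ of inequalities active at $0$ consists of
$$x_i\ge0,\qquad x_i\le\sum_{j\in\mathcal N(c)\setminus\{i\}}x_j\quad(i\in\mathcal N(c)).$$
These define the cone $\mathcal K=\mathcal K(G)$, whose extreme rays are spanned by the edges of $\mathcal P$ at $0$. We use three elementary facts.

- **(P1)** $\mathcal K\cap[0,2/3]^n\subseteq\mathcal P$, because $2|S|/3\le|S|-1$ when $|S|\ge3$.
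- **(P2)** If $x\in\mathcal K$ makes three of the cone inequalities of a check tight, then $x$ vanishes on that check. Indeed, three coordinates would each equal half of the sum over the check. (Compare [2, Lemma 4].)
- **(P3)** If no check meets two of the sets $T_1,\dots,T_r$, then the face of $\mathcal P$ supported on their union is the product of the faces supported on each.

**Costs:** The decoder minimizes $\gamma\cdot x$, where $\gamma\in\mathbb R^n$ is the vector of log-likelihood ratios. We allow every real $\gamma$ with a unique ML codeword. By the symmetry of $\mathcal P$ [1], we take that codeword to be $0$. A nonzero vertex $p$ is confounding if $\gamma\cdot p\le0$, and $M(\gamma)$ is the number of such vertices.

**Expanders:** The graph is an $(\alpha,\delta)$-*expander* if $|\mathcal N(S)|\ge\delta d_v|S|$ for every set $S$ of at most $\alpha n$ bits. If $\delta>1/2$, nonzero codewords have weight above $\alpha n$ [7]. Integrating over level sets shows that every $f\ge0$ supported on at most $\alpha n$ bits satisfies
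$$\sum_c\max_{i\in\mathcal N(c)}f_i\ \ge\ \delta d_v\sum_if_i.\tag{1}$$
We need two standard existence results.

- **(E1)** For each $\eta>0$ there is $d_*$ such that, for all $d\ge d_*$ and $D\ge2$, there is $\alpha>0$ for which $(d,D)$-regular $(\alpha,1-\eta)$-expanders exist at all large lengths divisible by $D$ [7], [8].
- **(E2)** For each $\lambda>0$ there is $\Delta$ such that, for all large even $N$, some $\Delta$-regular graph on $[N]$ satisfies
$$\bigl|e(A,B)-\Delta|A||B|/N\bigr|\le\lambda\Delta\sqrt{|A||B|}\tag{2}$$
for all $A,B\subseteq[N]$ [9], [10]. Here $e(A,B)$ counts *arcs*, meaning ordered adjacent pairs, from $A$ to $B$.

**Padding:** Suppose the checks of $G$ have degree at most $D$, and put $\nu=\sum_c(D-\deg c)$. Take a $(d_v-1,D)$-regular graph $G'$ on $\nu$ new bits. Attach each new bit to one check of $G$, so that all checks reach degree $D$. The result is $(d_v,D)$-regular, and $\mathcal P(G)$ is the face of its polytope on which the new bits vanish.

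Suppose further that $\nu=\Theta(n)$, and that in both $G$ and $G'$ all sets up to some linear size have at least $\delta d_v$ neighbors per bit. Then the same holds in the padded graph, since $G$ and $G'$ have disjoint sets of checks.

## III. Structure of the Relaxed Polytope

### A. Small faces that meet every facet

**Definition 1.** A face $F$ of $\mathcal P$ is *$k$-blocking* if $0$ is its only codeword, and any $k$ inequalities of $\mathbb A(0)$ are simultaneously tight at some nonzero point of $F$.

At high rate, such faces are unavoidable.

**Theorem 1.** *Fix $k\ge1$, $\alpha>0$, $\delta>1/2$ and degrees with $d_c>2d_v(k+1)^{d_v-1}$. Every sufficiently long $(d_v,d_c)$-regular $(\alpha,\delta)$-expander has a $k$-blocking face with $2^{k+1}$ vertices.*

*Proof:* We first locate fractional neighbors of $0$, using a variant of the canonical completion of Koetter and Vontobel [11].

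**Lemma 1.** *Fix $d_v,d_c,\alpha$ and $\delta>1/2$, and consider a sufficiently long regular expander with these parameters. Let $T\ne\emptyset$ be a set of bits such that every check in $\mathcal N(T)$ has at least three neighbors in $T$. Then $\mathcal P$ has an edge $[0,p]$ with $p$ fractional and supported in $T$.*

*Proof:* Fix $i\in T$. Put $x_j=2^{-\operatorname{dist}(i,j)}$ on $T$ and $x_j=0$ elsewhere, where bits sharing a check are at distance one. Within a check, the values on $T$ differ by at most a factor of two, so $x\in\mathcal K$. For every $r$ we have $\|x\|_1\le(d_vd_c)^r+2^{-r}n$. Hence $\|x\|_1<\alpha n\,x_i$ for large $n$.

Every nonnegative combination $z$ of codewords has $\|z\|_1\ge\alpha n\,z_i$, so $x$ is not such a combination. But $x$ is a nonnegative combination of neighbors of $0$ supported in $T$. One of these must be fractional. ∎

Color the checks independently and uniformly with $k+1$ colors. Let $C_j$ be the $j$th color class, and let $V_j$ consist of the bits whose checks all lie in $C_j$. By Chebyshev's inequality, with high probability
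$$|V_j|=\frac{n}{(k+1)^{d_v}}+o(n),\qquad|C_j|=\frac{nd_v}{(k+1)d_c}+o(n).$$
So some coloring has $|V_j|>2|C_j|$ for all $j$.

As long as some check has exactly one or two neighbors left in $V_j$, delete them. Each check of $C_j$ causes at most two deletions. A nonempty set $T_j$ therefore remains, and Lemma 1 gives an edge $[0,p_j]$ supported in it.

By (P3), the product of these $k+1$ edges is a face, and its nonzero vertices are fractional. Each inequality involves bits from at most one $T_j$. Any $k$ inequalities of $\mathbb A(0)$ thus miss some $T_j$, and are tight at $p_j$. ∎

In Theorem 1 the check degree grows with $k$. The next example keeps the degrees and the expansion fixed.

**Theorem 2.** *For every $\delta<1$ there is $d_v$ such that, for every $d_c>d_v$, there are $\alpha>0$ and $C$ with the following property. For each $k\ge1$, there are arbitrarily long $(d_v,d_c)$-regular $(\alpha,\delta)$-expanders having a $k$-blocking face with at most $C^k$ vertices.*

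*Proof:* Take $\eta$ small and then $d\ge d_*$ large, so that $(1-\eta)^3d^2\ge\delta(d^2+3)$. Put $d_v=d^2+3$ and $D=d_c$. Let $G_1$ and $G_2$ be $(d,D)$-regular $(\alpha_1,1-\eta)$-expanders on $[N]$ and $[q]$. We choose $N=O(k)$ with $N>2kD$, and let $q$ be any large multiple of $3D$.

Our bits are the cells of the array $[N]\times[q]$. For each check $c=(i_1,\dots,i_D)$ of $G_1$, each check $e=(u_1,\dots,u_D)$ of $G_2$ and each shift $j\in\mathbb Z_D$, create the check $\{(i_t,u_{t+j}):t\in\mathbb Z_D\}$. We say that it lies *over* $c$. Each bit in a row of $c$ belongs to $d$ checks over $c$, and no two bits of one row share such a check.

*Expansion.* Consider first a set $S$ of at most $\alpha_1q$ bits in the rows of $c$, with $f_u$ of them in column $u$. For a given $e$, bits in one column use different shifts. By (1), the number of checks over $c$ that meet $S$ is at least
$$\sum_e\max_{u\in e}f_u\ge(1-\eta)d|S|.\tag{3}$$

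Now put $\tau_j=(\alpha_1q/D)(\eta/D)^j$ and $J=\lceil1/\eta\rceil$. Let $S$ be any set of at most $\alpha_1N\tau_J$ bits, with $s_i$ of them in row $i$. This size limit is a constant fraction of $Nq$, independent of $k$. For some $0\le j<J$, the rows with $\tau_{j+1}<s_i\le\tau_j$ contain at most $\eta|S|$ bits of $S$. Call a row *heavy* if $s_i>\tau_j$ and *light* if $s_i\le\tau_{j+1}$. There are at most $\alpha_1N$ heavy rows.

For a check $c$ of $G_1$, let $h_c$ be the largest $s_i$ among its heavy rows, or $0$ if it has none. Let $l_c\le\eta\tau_j$ be the sum of $s_i$ over its light rows. Then at least $(1-\eta)d(h_c+l_c)$ checks over $c$ meet $S$. When $h_c=0$ this is (3). Otherwise one heavy row already gives $dh_c$ checks, and $l_c\le\eta h_c$. Summing over $c$ and applying (1) to the heavy rows gives
$$|\mathcal N(S)|\ge(1-\eta)^3d^2|S|\ge\delta d_v|S|.$$

*The face.* In each row, add a cycle of degree-two checks and a partition into degree-three checks. Every bit now has degree $d_v$. Pad to check degree $D$ using an expander from (E1), and let $F$ be the face on which the new bits vanish.

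On $F$, the cycles make every row constant and the triples bound its value by $2/3$. By (P1), $F$ is isomorphic to $\mathcal K(G_1)\cap[0,2/3]^N$. Its only codeword is $0$. It is defined by $(d+2)N$ inequalities, so it has at most $2^{(d+2)N}\le C^k$ vertices.

Any $k$ inequalities of $\mathbb A(0)$ involve at most $kD$ rows. Since $D\ge2d$, the code of $G_1$ has dimension at least $N/2>kD$, so it has a nonzero codeword vanishing on those rows. Multiplying this codeword by $2/3$ gives the required point of $F$. ∎

### B. Polytopes in which few confounding vertices cover few facets

Every vertex has at least $n$ active inequalities, so no useful bound can apply to its whole active set. We instead choose a set of facets that depends on the cost vector.

**Theorem 3.** *For all $\delta,\varepsilon\in(0,1)$ there are constants $\alpha,c,C>0$ and an infinite family of $(\alpha,\delta)$-expanders, with constant bit degree, bounded check degrees and true rate at least $c$, for which the following holds. For every $\gamma$ with $M=M(\gamma)\ge1$, there is a set $\mathbb T\subseteq\mathbb A(0)$ of at least $cn$ facets such that each confounding neighbor of $0$ lies on at most a fraction*
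$$\rho=C\left(\frac{\log_2(2M)}{n}\right)^{1-\varepsilon}$$
*of them.*

The construction adds bits that can be switched independently between two facets. Switching cannot be cheap for many of them, since that would create exponentially many confounding vertices. This forces all confounding neighbors of $0$ to treat these bits in nearly the same way.

*Proof:* Choose the constants in the following order.

1. Take $\eta<\min(1/4,1-\delta)$ and $d\ge\max(d_*,2)$. Let $G_0$ be a $(d,2d)$-regular $(\alpha_0,1-\eta)$-expander on $[N]$, and put $\beta=\alpha_0/6$.
2. Take an even integer $w>2+24/\beta$. Put $h=(2w)^{1/\varepsilon}$ and $D=\max(w+2,2d)$.
3. Let $\Gamma$ be a $\Delta$-regular graph on $[N]$ satisfying (2) with $\lambda=\min(\beta^2/32,\ \beta/(8h))$.
4. Put $d_v=rd+3$, with $r$ so large that $d_v-1-D\ge d_*$ and $(1-\eta)(d_v-1-D)\ge\delta d_v$.

The length $N$ is any large multiple of $2dD$.

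**The graph.** Replace each $i\in[N]$ by $L=\Delta[(d_v-1)(w+1)+5]$ copies, joined in a cycle of degree-two checks. For each $l\le L$, impose every check of $G_0$ on the $l$th copies, repeated $r$ times. For each arc $g=(a,b)$ of $\Gamma$, add a bit $y_g$ and the following checks:

- one check on $y_g$, three copies of $b$ and two copies of $a$;
- $d_v-1$ checks, each on $y_g$, one copy of $b$ and $w$ copies of $a$.

The value of $L$ lets us use each copy in exactly one of these arc checks. Every bit of the resulting graph $G$ has degree $d_v$, every check has degree at most $D$, and $n=(L+\Delta)N$.

Modulo two, all checks of the arc $(a,b)$ say that $y_g$ equals bit $b$. The code thus has the same dimension as that of $G_0$, which is at least $N/2$. In a set of at most $\alpha_0N$ bits, the copies have at least $(1-\eta)rd\ge\delta d_v$ neighbors per bit among the checks coming from $G_0$. Each $y_g$ has $d_v$ arc checks of its own. So $G$ is an $(\alpha,\delta)$-expander with $\alpha=\alpha_0/(L+\Delta)$.

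**The cone.** On $\mathcal P$, all copies of $i$ have a common value $x_i$. Write $U_g(x)=2x_a+3x_b$. Then $\mathcal K(G)$ is given by $x\in\mathcal K(G_0)$ together with
$$0\le y_g\le U_g(x),\tag{4}$$
$$|y_g-x_b|\le wx_a\tag{5}$$
for all arcs $g=(a,b)$. The other inequalities of the arc checks hold automatically, because their left side reappears on the right.

Both inequalities in (4) define facets. To see this, start from the all-ones point, where every listed inequality is strict. Moving one $y_g$ to $0$ or to $5$ makes only that inequality tight.

Let $Q$ be the polytope obtained by intersecting $\mathcal K(G)$ with $\sum_ix_i=N$. Its vertices are the neighbors of $0$ in $\mathcal P$, rescaled. For $p\in Q$, we write $p_i$ for its $x$-coordinates and put
$$B(p)=\{i\in[N]:\ 1/6\le p_i\le1/\alpha_0\}.$$
Our first lemma is a form of the known fact that expansion spreads out the mass of a pseudocodeword [12], [5].

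**Lemma 2.** *Every $p\in Q$ has $|B(p)|\ge\beta N$.*

*Proof:* The set $S=\{i:p_i>1/\alpha_0\}$ has at most $\alpha_0N$ elements. In each check of $G_0$, the largest value is at most half of the sum. So (1) gives $\frac34d\sum_{i\in S}p_i\le dN/2$, and $S$ carries mass at most $2N/3$. The coordinates below $1/6$ carry at most $N/6$. Hence $B(p)$ carries at least $N/6$, in entries of size at most $1/\alpha_0$. ∎

Now fix $\gamma$ with $M\ge1$. Subtracting a tiny constant from all its entries leaves the confounding vertices unchanged and makes their costs strictly negative. Let $v$ be a vertex of $Q$ of least cost, and rescale $\gamma$ so that $\gamma\cdot v=-1$. Put $s=\lfloor\log_2M\rfloor+1$, so that $2^s>M$.

Call an arc $g=(a,b)$ *good* if $a\in B(v)$ and $v_b\le2/\beta$. For a good arc we have $0<U_g(v)\le7/\beta$, and every $y\in[0,U_g(v)]$ satisfies
$$|y-v_b|\le2v_a+4/\beta<wv_a.\tag{6}$$
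Since $v$ is a vertex, $y_g(v)$ must therefore be $0$ or $U_g(v)$. Define the linear form
$$\sigma_g=\begin{cases}y_g&\text{if }y_g(v)=0,\\U_g(x)-y_g&\text{if }y_g(v)=U_g(v).\end{cases}$$
It measures the distance from the end of the interval (4) chosen by $v$. In either case, (4) and (5) give
$$\sigma_g(p)\ge\max(0,\ p_b-wp_a)\qquad(p\in Q).\tag{7}$$

**Lemma 3.** *If $p\in Q$ has negative cost and $0<t\le1$, then at most $8s/(\beta t)$ good arcs have $\sigma_g(p)\ge t$.*

*Proof:* Given a set of good arcs, *switch* them by the linear involution $y_g\mapsto U_g(x)-y_g$. This preserves all constraints of $Q$ except the constraints (5) of those arcs. By (6), these are strict both at $v$ and at its image. The image is therefore a vertex of $Q$, and different sets of arcs give different vertices.

Let $\gamma_g$ be the cost of $y_g$. Since $v$ is optimal, $\gamma_g\ge0$ when $y_g(v)=0$, and $\gamma_g\le0$ otherwise. Switching $g$ raises the cost by $|\gamma_g|U_g(v)\le7|\gamma_g|/\beta$. Call a good arc *cheap* if $|\gamma_g|<\beta/(7s)$. If there were $s$ cheap arcs, their subsets would give $2^s>M$ vertices of negative cost. So fewer than $s$ arcs are cheap.

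Obtain $p'$ from $p$ by resetting $y_g$ so that $\sigma_g=0$, for every good arc $g$. The point $p'$ can violate only constraints (5) of good arcs, and these are strict at $v$. Hence $(1-\theta)v+\theta p'\in Q$ for small $\theta>0$. Optimality of $v$ gives
$$-1\le\gamma\cdot p'=\gamma\cdot p-\sum_{g\text{ good}}|\gamma_g|\,\sigma_g(p).$$
The sum is thus less than one, so at most $7s/(\beta t)$ good arcs that are not cheap have $\sigma_g(p)\ge t$. Adding the cheap arcs proves the lemma. ∎

**The facets.** By (2) and Lemma 2, the set $B=B(v)$ spans at least $\frac34\beta\Delta|B|$ arcs. Repeatedly delete any vertex with fewer than $\beta\Delta/4$ remaining neighbors in $B$. Each deletion removes fewer than $\beta\Delta/2$ arcs. What remains is a set $T$ of minimum degree at least $\beta\Delta/4$ that spans at least $\beta^2\Delta N/4$ arcs.

All these arcs are good. For each of them, put into $\mathbb T$ the facet from (4) that does *not* contain $v$. On this facet,
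$$\sigma_g=U_g(x)\ge x_a.\tag{8}$$
In view of Lemma 3, it remains to show that a point of negative cost has few small coordinates in $T$. We may assume $s\le\beta^3N/3072$, since otherwise $\rho\ge1$ for large $C$.

**Lemma 4.** *Let $p\in Q$ have negative cost. For $j\ge1$, put $t_j=(2w)^{-j}/6$ and $W_j=\{a\in T:p_a<t_j\}$. Then*
$$|W_j|\le Nh^{1-j}+\frac{128s}{\beta^2t_j}.$$

*Proof:* Let $B'=\{b\in B(p):v_b\le2/\beta\}$. Lemma 2 and Markov's inequality give $|B'|\ge\beta N/2$. Every arc from $W_1$ to $B'$ is good, and has $\sigma_g(p)\ge1/12$ by (7). So (2) and Lemma 3 give
$$\Delta\left(\beta|W_1|/2-\lambda N\right)\le e(W_1,B')\le96s/\beta.$$
By our bounds on $\lambda$ and $s$, it follows that $|W_1|\le\beta N/8$.

Next count the arcs from $W_{j+1}$ into $T$. Those ending outside $W_j$ have $\sigma_g(p)\ge t_j-wt_{j+1}=t_j/2$, so Lemma 3 bounds their number. To those ending in $W_j$ we apply (2), using $W_{j+1}\subseteq W_j\subseteq W_1$. This gives
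$$\frac{\beta\Delta}{4}|W_{j+1}|\le\frac{16s}{\beta t_j}+\frac{\beta\Delta}{8}|W_{j+1}|+\lambda\Delta|W_j|.$$
Hence $|W_{j+1}|\le|W_j|/h+128s/(\beta^2t_j)$. Since $|W_1|\le N$ and $t_{j+1}\le t_j/2$, the claim follows by induction. ∎

To finish, let $j$ be the least integer with $h^j\ge N/s$. Then $Nh^{1-j}\le hs$ and $1/t_j=6h^{\varepsilon j}\le6(hN/s)^\varepsilon$. Suppose that $p\in Q$ has negative cost and lies on the facet of $\mathbb T$ belonging to $g=(a,b)$. By (8), either $a\in W_j$ or $\sigma_g(p)\ge t_j$. By Lemmas 3 and 4, the number of such arcs is at most
$$\Delta|W_j|+\frac{8s}{\beta t_j}=O\bigl(s^{1-\varepsilon}N^\varepsilon\bigr).$$
Dividing by $|\mathbb T|\ge\beta^2\Delta N/4$ and using $s\le\log_2(2M)$ proves Theorem 3. ∎

## IV. Limits and Improvements of Facet Guessing

We now apply these results to the decoder of [2], allowing it to impose $k$ inequalities at once.

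**Facet guessing with $k$ guesses**

1. Solve the LP over $\mathcal P$, and stop if the optimum is integral.
2. In each trial, choose at most $k$ defining inequalities, impose them with equality, and solve the LP on the resulting face.
3. Output the most likely codeword found.

**Remarks:** (a) The *exhaustive* version tries all choices. The *randomized* version draws the $k$ inequalities independently and uniformly in each trial. (b) We call a trial *successful* if the ML codeword is its unique optimum. As in [2, Lemma 6], this happens exactly when the face contains $0$ and no confounding vertex. It is enough that it contain $0$ and no confounding neighbor of $0$. (c) Formally, $\mu_k$ is the least value of $M(\gamma)$ over all $\gamma$ for which no trial is successful.

**Lemma 5.** *If $\mathcal P$ has a $k$-blocking face $F$ with $M+1$ vertices, then $\mu_k\le M$.*

*Proof:* Choose a linear form $\varphi\ge0$ on $\mathcal P$ that vanishes exactly on $F$, and use the cost $\Lambda\varphi(x)-\sum_ix_i$. For large $\Lambda$, every vertex outside $F$ has positive cost, while every nonzero point of $F$ has negative cost. So $0$ is the unique ML codeword and exactly $M$ vertices are confounding. Every trial whose face contains $0$ also contains a nonzero point of $F$, and therefore fails. ∎

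This determines the best possible constant in the guarantee of [2] at high rate.

**Corollary 1.** *If all checks have degree at least five, then $\mu_1\ge3$. For fixed $\alpha>0$, $\delta>1/2$, $d_v\ge2$ and $d_c>d_v2^{d_v}$, every sufficiently long $(d_v,d_c)$-regular $(\alpha,\delta)$-expander has $\mu_1=3$.*

*Proof:* A single confounding vertex is removed by setting one of its nonzero bits to zero. Suppose there are exactly two, $p$ and $p'$. If no check met both supports, (P3) would make $p+p'$ a third. So some check meets both. By (P2), each of $p$ and $p'$ makes at most two cone inequalities of this check tight, and a fifth inequality excludes both. The upper bound follows from Theorem 1 and Lemma 5. ∎

Combining Theorem 2 and Lemma 5 with the bound $\mu_k\ge(1-\alpha)^{-k}$ of [3] shows that this bound has the right form.

**Corollary 2.** *For $\delta>1/2$, the codes given by Theorem 2 for a value $k$ have $\mu_k=2^{\Theta(k)}$, with constants independent of $k$ and of the length.*

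The codes of Theorem 3 behave very differently.

**Corollary 3.** *For all $\delta,\varepsilon\in(0,1)$ there are $\alpha,c>0$ such that the following hold.*

*(a) There is an infinite family of $(\alpha,\delta)$-expander codes, with constant bit degree, bounded check degrees and true rate at least $c$, for which*
$$\mu_k>(n/k)^{(1-\varepsilon)k}\qquad(1\le k\le cn).$$
*Whenever $M(\gamma)\le(n/k)^{(1-\varepsilon)k}$, either LP decoding succeeds or each randomized trial succeeds with probability at least $c^k$.*

*(b) There is an infinite family of regular $(\alpha,\delta)$-expander codes, with constant degrees $d_v>d_c$ and true rate at least $c$, for which $\mu_{k+3}>(n/k)^{(1-\varepsilon)k}$ whenever $1\le k\le cn$.*

*Proof:* (a) Apply Theorem 3 with $\varepsilon/2$, and suppose that $1\le M\le(n/k)^{(1-\varepsilon)k}$. For $k/n$ small enough, $\log_2(2M)\le2k\log_2(n/k)$ and
$$\rho\le C\left(\frac{2k}{n}\log_2\frac nk\right)^{1-\varepsilon/2}\le\frac12\left(\frac kn\right)^{1-\varepsilon}.$$
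Draw $k$ facets independently and uniformly from $\mathbb T$. By a union bound, as in [3], some confounding neighbor of $0$ lies on all of them with probability at most $M\rho^k\le1/2$. A successful trial therefore exists.

Since $\mathcal P$ has $O(n)$ defining inequalities, $\mathbb T$ contains at least a constant fraction $c_1$ of them. A randomized trial thus succeeds with probability at least $c_1^k/2$, without knowing $\mathbb T$.

(b) Take the graph $G$ from part (a) for $\varepsilon/2$, and pad it to check degree $D$. For $G'$, use a $(d_v-1-D,D)$-regular expander from (E1). Order its bits cyclically, and add a check on every window of $D$ consecutive bits. By the choice of $r$ in Theorem 3, the padded graph has expansion $\delta$. Its length is $\Theta(n)$, and its code contains the code of $G$ extended by zeros.

Guess three cone inequalities of one window. By (P2), that window vanishes. The next window then has only one bit that could be nonzero, so it vanishes too, and so on around the cycle. These three guesses restrict the LP to the face $\mathcal P(G)$, whose confounding vertices are among the original ones. Part (a) applies on this face. For small $k/n$, the spare $\varepsilon/2$ in the exponent absorbs the constant factor in the length. ∎

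With $k=1$, part (a) says that the original algorithms of [2] overcome $n^{1-\varepsilon}$ confounding vertices, the randomized one with constant probability per trial. For any fixed $K$, a constant $k>K/(1-\varepsilon)$ overcomes $n^K$ of them for large $n$, with probability $0.99$ after $O(1)$ LP solves. With $k=\lceil\log n\rceil$, polynomially many solves overcome $n^{\Omega(\log n)}$.

## V. Discussion

The number of pseudocodewords that one facet guess is sure to overcome is not governed by expansion. It is exactly two on all long regular expanders of sufficiently high rate, and at least $n^{1-\varepsilon}$ on the expanders of Theorem 3. These are worst-case statements about the geometry of the polytope. They do not say that the codes of Theorem 3 have lower error probability, since the added bits also create more pseudocodewords.

Our construction relies on redundant checks. We do not know whether $\mu_1$ can grow with $n$ for bounded-degree codes of positive design rate, for instance random regular codes of moderate rate and large fixed degrees. Nor do we know whether $\mu_1$ can be superpolynomial for any bounded-degree expander codes of positive rate.
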